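# How Much of a Witness Price Is Evidence?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bradley–Terry leaderboard lets votes on third parties count toward the claim that one model beats another. This support is measured by the price $g^2/(2R)$, where $g$ is the score gap and $R$ is the effective resistance between the two models. We ask how large the price must be before some valid test can certify the claim, when the comparisons were fixed in advance. With Gaussian observations, $\ln(1/\delta)$ suffices at error level $\delta$, whatever the number $K$ of models. With binary votes, bounded scores and fixed $\delta$, we prove that the answer is $\Theta(K/\log^2K)$. This rate comes from an exponential discount on indirect evidence. On every comparison graph and for arbitrary scores, an exact conditional test keeps at least a fraction $e^{-\sqrt{KR}}$ of the Fisher information. Conversely, there are graphs on which every valid test suffers a discount of this form, even when all scores lie in a unit interval. Repeating each comparison a constant number of times leaves the rate unchanged. Order $\log K$ repetitions are necessary and sufficient to remove the dependence on $K$.

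## 1 Introduction

A leaderboard often orders two models that have never met. In the Chatbot Arena audit of Anonymous (2026), this holds for 11 of the 63 adjacent positions among the top 64 models. The Bradley–Terry model (Bradley and Terry, 1952) connects such models through their opponents. The audit assigns each position a *witness price*, the information cost of reaching scores at which the position fails. To second order, this is the squared gap divided by twice an effective resistance.

A position is certified when its price clears a boundary. The proved boundary grows at least linearly with the number of models (Anonymous, 2026; Goldberger and Rudi, 2026). On one 16-model field, only 3 of its 66 nats come from the error level. Anonymous (2026) also considered a one-dimensional boundary, but could not prove it and withdrew the results based on it.

The usual explanation for such a dimension term is adaptive sampling, which makes one necessary in linear regression (Lattimore, 2023). That suggests it should disappear when the comparisons are chosen without looking at their outcomes. For Gaussian observations it does: least squares estimates the gap with law exactly $N(g,R)$.

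Estimation theory does not settle the binary case. Resistance rates are attained when each compared pair has sufficiently many votes (Hendrickx et al., 2019; Chen, 2023). Recent analyses of general graphs use global quantities, such as algebraic connectivity and the largest effective resistance (Yang and Ma, 2026; Han et al., 2026). A large price for one position controls neither quantity, because its support may pass through many poorly measured models. Numerous nuisance parameters can defeat maximum likelihood (Neyman and Scott, 1948), but this leaves open what a better test could do.

*On an archive fixed in advance, what price guarantees that a position can be certified by some method?*

For bounded scores and fixed error level, the answer has order $K/\log^2K$. Most of the dimension term therefore survives without adaptivity, although a test can do strictly better than linear.

Our test conditions on the other models' win counts, a classical way to remove nuisance parameters (Andersen, 1970; Lehmann and Romano, 2005). We analyse it by averaging over random paths and bounding their intersections. That method comes from percolation and synchronization (Benjamini et al., 1998; Abbe et al., 2018), and the passage from flows to paths is standard (Lyons and Peres, 2016). The new step is a reweighting of electrical paths that controls intersections on every graph. Our lower bound starts from moment matching (Lepski et al., 1999; Wu and Yang, 2016). We use the matched priors to steer the scores along a chain of models without changing the law of its votes.

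We make three contributions.

1. **A discount that always suffices.** The conditional test retains at least $e^{-\sqrt{KR}}$ of the information, with no assumption on degrees, expansion or scores (Theorems 3.2 and 3.3).

2. **A discount that no test avoids.** For every resistance $R\le1$, we construct archives that force the same law, up to constants in the prefactor and exponent (Theorem 3.4).

3. **The optimal boundary.** We determine its joint dependence on the number of models, the error level and score ranges up to logarithmic size (Theorem 3.5). We also determine the order of repetition that restores a one-dimensional boundary (Proposition 3.6).

## 2 Problem Formulation

**Archives and votes.** An *archive* is a fixed connected multigraph on $K\ge2$ models, with one edge per vote. Votes are independent. A vote $e$ between $i$ and $j$ is won by $i$ with probability $p_e=\sigma(\theta_i-\theta_j)$, where $\sigma(x)=(1+e^{-x})^{-1}$. Put $q_e=1-p_e$.

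An archive is *$m$-repeated* if every compared pair has at least $m$ votes. Thus every archive is 1-repeated. Let $\Theta_B=\{\theta:\max_i\theta_i-\min_i\theta_i\le B\}$.

**The price of a position.** Fix models $a,b$ and write $g=\theta_a-\theta_b$. The claim is $g>0$, and its *witnesses* are the score vectors with $g\le0$. Give vote $e$ resistance $r_e=1/(p_eq_e)$, and let $R=R(\theta)$ be the effective resistance between $a$ and $b$. Then $1/R$ is the Fisher information for $g$ when the other scores are unknown. For $g>0$ the *price* is
$$S(\theta)=\frac{g^2}{2R(\theta)}.$$
This is the quadratic price of Anonymous (2026), evaluated at the true scores.

**Remark 2.1 (The exact price).** The smallest Kullback–Leibler divergence from $\theta$ to a witness lies between $e^{-g}S$ and $e^gS$. To see this, truncate a witness displacement $z$ to $[z_a,z_a+g]$. It remains a witness, and neither its exact nor its quadratic cost increases. Every edge increment is now at most $g$ in size, and $\ln\sigma'$ is 1-Lipschitz. For fixed $B$, our rates therefore hold for either price.

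**Definition 2.2 (Certificate).** *A certificate is a possibly randomised test of the votes. It is valid on $\Theta$ if it passes with probability at most $\delta$ at every $\theta\in\Theta$ with $g\le0$.*

**Definition 2.3 (Optimal boundary).** *Let $\beta^\star_m(K,B,\delta)$ be the infimum of the numbers $\beta$ with the following property. Every $m$-repeated archive on $K$ models has a certificate, valid on $\Theta_B$, that passes with probability at least $1/2$ whenever $\theta\in\Theta_B$, $g>0$ and $S(\theta)\ge\beta$.*

Throughout, $0<\delta\le0.05$ and $L=\ln(1/\delta)$. The letter $C$ denotes absolute constants.

## 3 Certification from a Fixed Archive

**Removing the other scores.** Let $W_i$ be the total wins of model $i$, and let $\mathcal G$ be generated by $(W_i)_{i\ne a,b}$. Let $c_k$ count the assignments of winners to votes that reproduce these totals and give $a$ exactly $k$ wins. An assignment has probability proportional to $e^{\langle\theta,W\rangle}$, and $\mathcal G$ determines $W_a+W_b$. Hence
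$$\mathbb P_\theta(W_a=k\mid\mathcal G)\propto c_ke^{gk}.\tag{1}$$

**Definition 3.1 (Conditional certificate).** *Pass when*
$$\mathsf p:=\frac{\sum_{k\ge W_a}c_k}{\sum_kc_k}\le\delta.$$

The Fisher information in (1) is $V=\operatorname{Var}_\theta(W_a\mid\mathcal G)$. Conditioning can remove nearly all of it. On a chain of single votes, $V=0$ unless every vote points the same way along the chain.

**Measuring the loss.** Send a unit electrical current from $a$ to $b$. Orient each vote that carries current in the direction of flow. Let $f_e>0$ be its current, and let $\pi_e$ be its share of the current leaving its tail. Define the *leak*
$$\lambda=\sum_{e:f_e>0}f_e\ln(1+\pi_er_e).$$
The leak is large when the current travels far without branching.

**Theorem 3.2 (Information retained).** *For every archive, every $\theta\in\mathbb R^K$ and every $v\ge0$,*
$$\frac{e^{-\lambda}}R\le\mathbb EV\le\frac1R,\qquad \mathbb P(V\le v)\le Re^\lambda(1+\sqrt v)^2,\qquad \lambda\le\sqrt{KR}.$$
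*If every compared pair has total Fisher weight $\sum p_eq_e\ge\kappa$, then also $\lambda\le\sqrt{KR/\kappa}$.*

**Theorem 3.3 (Validity and power).** *The conditional certificate is valid on $\mathbb R^K$. For $\varepsilon\in(0,1)$, it passes with probability at least $1-\varepsilon$ whenever $g>0$ and*
$$\min(g,1)^2\ge576\,\varepsilon^{-2}Re^\lambda L.$$

Appendix A proves both theorems. For gaps up to one, they allow the discounted price $Se^{-\lambda}$ to be compared with a boundary of order $L$. Running the test at level $\delta/K^2$ on all ordered pairs also covers positions selected after seeing the votes.

**Why a discount is necessary.** An infinitely weak model loses every vote, so it says nothing about the difference between its two opponents. Bounded scores exclude such a model. However, its behaviour is a signed combination of the behaviours of ordinary models. Separating the signs gives two priors that move the score along a chain in opposite average directions and produce identical vote laws. A long chain can then absorb the gap between its endpoints, except with exponentially small probability.

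**Theorem 3.4 (No certificate avoids the discount).** *Let $m\ge1$, $B\ge1$, $0<R_0\le1$ and $c=e^{-100m}$. Suppose $g>0$ satisfies*
$$g^2\le c\min\left\{B^2,\ 1+KR_0,\ R_0L\,e^{c\sqrt{KR_0}}\right\}.\tag{2}$$
*There is an $m$-repeated archive on $K$ models with the following property. Every certificate valid on $\Theta_B$ passes with probability less than $1/2$ at some $\theta\in\Theta_B$ with gap $g$ and $R(\theta)\le R_0$. At this $\theta$, models $a$ and $b$ are the top two.*

Appendix B gives the construction. For $m=B=1$, Theorems 3.3 and 3.4 bound the worst-case squared gap needed at resistance $R_0$ from both sides by expressions of the form
$$\Theta(1)\cdot\min\left\{1,\ R_0L\,e^{\Theta(\sqrt{KR_0})}\right\}.$$
The Gaussian rate thus persists up to $R_0\asymp1/K$. For fixed $\delta$, even a constant gap can be uncertifiable once $R_0$ reaches order $\ln^2K/K$.

**Theorem 3.5 (The optimal boundary).** *Put $H=\ln(e+K/L)$. For $1\le B\le H$ and $m\ge1$,*
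$$e^{-Cm}\left(L+\frac{KB^2}{H^2}\right)\le\beta^\star_m(K,B,\delta)\le C\left(L+\frac{KB^2}{H^2}\right).$$
*The conditional certificate attains the upper bound without knowing $B$.*

For fixed $m,B,\delta$, this is $\Theta(K/\ln^2K)$. The boundary becomes linear when the score range reaches order $\ln K$.

**How much repetition helps.** The lower bound remains $K^{1-o(1)}$ when $m=o(\ln K)$. Logarithmic repetition removes it.

**Proposition 3.6 (Logarithmic repetition suffices).** *If $m\ge C\ln K$, then $\beta^\star_m(K,1,\delta)\le85L$.*

**Why we change the statistic.** Let $\Lambda$ be the supremum of the log-likelihood minus its supremum over witnesses. This extends the stopping statistic of Anonymous (2026) to outcomes with no finite maximum-likelihood estimate, on which their rule does not stop.

**Proposition 3.7 (The likelihood drop needs a linear threshold).** *There are $c_0>0$ and, for even $K\to\infty$, archives with scores in $\Theta_1$ and $g=0$ such that $\mathbb P(\Lambda\ge c_0K)\to1$.*

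Appendix C proves the last three statements.

## 4 Consequences for an Audit

**A well-connected archive.** For the leading pair of its top-20 Arena field, Anonymous (2026) reports $g=0.226$ and $S=76.6$. The smallest Fisher weight of a compared pair is $46.9$. These figures give $R\approx3.3\times10^{-4}$ and $\lambda\le0.012$. If the fit is taken as the truth and the design as fixed, conditioning retains more than 98% of the information. The obstruction in Theorem 3.4 is absent there. We have not run the certificate on these votes.

**Computation.** The number of assignments with win vector $w$, multiplied by $\prod_iw_i!$, counts perfect matchings in a bipartite graph. That graph joins each vote to $w_i$ copies of each endpoint $i$. The approximation scheme of Jerrum et al. (2004) therefore estimates $\mathsf p$ to any fixed relative accuracy in randomised polynomial time. We do not claim that this is practical for a million votes.

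**Limits of the results.** The lower-bound constants are very small, so the content of that bound is asymptotic. We do not determine the best constant in the exponent, or the exact dependence on $m$ between constant and logarithmic repetition. All results assume the Bradley–Terry model and a design independent of the outcomes. They concern the price of one position, rather than the minimum price over all challengers to a leader.

## AI Use Statement

This paper was written by an AI system (Claude). No experiments were run, and the proofs have not been machine-checked.

## A The Conditional Certificate

We first construct random paths with controlled intersections. Reversing the votes along those paths bounds $V$ from below, and real-rootedness converts that bound into power. For a set $F$ of votes, write $r_F=\prod_{e\in F}r_e$, and use the same convention for other products.

### A.1 Step 1: paths with controlled intersections

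The electrical potential strictly decreases along every edge carrying current. These edges form an acyclic graph, with no edge entering $a$ or leaving $b$.

Start at $a$ and leave each vertex by edge $e$ with probability $\pi_e$. This produces a simple path $\Gamma$ ending at $b$; call its law $\mu$. Conservation of current and induction in topological order give $\mu(e\in\Gamma)=f_e$. Also, $R=\sum_ef_e^2r_e$.

**Lemma A.1.** *The two bounds on $\lambda$ in Theorem 3.2 hold.*

*Proof.* Let $\phi_i$ be the current leaving $i$, and put $d_i=\sum_{e\text{ leaving }i}\pi_e^2r_e$. Then $\sum_i\phi_i^2d_i=R$. Jensen's inequality at each vertex, the bound $\ln(1+d)\le\sqrt d$, and Cauchy–Schwarz give
$$\lambda\le\sum_i\phi_i\ln(1+d_i)\le\sum_i\phi_i\sqrt{d_i}\le\sqrt{KR}.$$
Parallel votes carry equal currents. Under the assumption on $\kappa$, this implies $\pi_er_e\le1/\kappa$, and hence $d_i\le1/\kappa$. Use $\ln(1+d_i)\le d_i\le\sqrt{d_i/\kappa}$ in the same display. □

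**Lemma A.2.** *There is a law $\nu$ on these paths such that, writing $\nu_F=\nu(F\subseteq\Gamma)$,*
$$\sum_{F\ne\emptyset}\nu_F^2r_F\le Re^\lambda.$$

*Proof.* Define
$$\Xi(\Gamma)=\sum_{e\in\Gamma}\ln(1+\pi_er_e),\qquad I(\Gamma,\Gamma')=\sum_{\emptyset\ne F\subseteq\Gamma\cap\Gamma'}r_F.$$
Then $\mathbb E_\mu\Xi=\lambda$, and the quantity to be bounded is $\mathbb E_{\nu\otimes\nu}I$.

Fix $\Gamma$ and a nonempty $F\subseteq\Gamma$ with first edge $e$. Every path containing $F$ crosses its edges in the same order, and visits each vertex at most once. The Markov property gives
$$\mu(F\subseteq\Gamma')\le f_e\prod_{e'\in F\setminus\{e\}}\pi_{e'}.$$
Grouping the sets $F$ by their first edge yields
$$\mathbb E_{\Gamma'\sim\mu}I(\Gamma,\Gamma')\le e^{\Xi(\Gamma)}\sum_{e\in\Gamma}f_er_e.\tag{3}$$

Take $\nu\propto e^{-\Xi/2}\mu$. By Jensen, the normalising constant is at least $e^{-\lambda/2}$. The arithmetic–geometric mean inequality, symmetry of $I$, and (3) now give
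$$\mathbb E_{\nu\otimes\nu}I\le e^\lambda\,\mathbb E_{\mu\otimes\mu}\left[\frac{e^{-\Xi(\Gamma)}+e^{-\Xi(\Gamma')}}2\,I\right]\le e^\lambda\,\mathbb E_\mu\sum_{e\in\Gamma}f_er_e=e^\lambda R.\qquad\square$$

### A.2 Step 2: reversing a path

*Proof of Theorem 3.2.* Let $Y_e$ indicate that the tail of $e$ wins, and label $p_e$ so that $\mathbb EY_e=p_e$. Set
$$Z^+=\sum_\Gamma\nu(\Gamma)\prod_{e\in\Gamma}\frac{Y_e}{p_e},\qquad Z^-=\sum_\Gamma\nu(\Gamma)\prod_{e\in\Gamma}\frac{1-Y_e}{q_e}.$$
These variables depend on $\theta$ and are used only in the analysis.

With $\zeta_e=\sqrt{r_e}(Y_e-p_e)$, the products $\zeta_F$ are orthonormal, and
$$Z^+=\sum_F\nu_Fq_F\sqrt{r_F}\,\zeta_F,\qquad Z^-=\sum_F(-1)^{|F|}\nu_Fp_F\sqrt{r_F}\,\zeta_F.$$
For nonempty $F$ we have $p_F+q_F\le1$. Lemma A.2 therefore gives
$$\mathbb EZ^-=1,\qquad \operatorname{Var}Z^-\le Re^\lambda,\qquad \mathbb E(Z^+-Z^-)^2\le Re^\lambda.\tag{4}$$

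If all tails win on $\Gamma$, each of its vertices except $b$ receives one win from the path. If all heads win, each vertex except $a$ does. Thus, for every function $\psi$ of the win vector,
$$\mathbb E[Z^+\psi(W)]=\mathbb E[Z^-\psi(W+\mathbf e_a-\mathbf e_b)].$$
Put $\bar W_a=\mathbb E[W_a\mid\mathcal G]$, and take $\psi=(W_a-\bar W_a)\mathbf 1_E$ for $E\in\mathcal G$. The shift adds $\mathbf 1_E$ to $\psi$. By Cauchy–Schwarz and (4),
$$\mathbb E[Z^-\mathbf 1_E]=\mathbb E[(Z^+-Z^-)\psi]\le\sqrt{Re^\lambda\,\mathbb E[V\mathbf 1_E]}.\tag{5}$$

Taking $E$ to be the whole space proves $\mathbb EV\ge e^{-\lambda}/R$. For $E=\{V\le v\}$, (4) and (5) give
$$\mathbb P(E)-\sqrt{Re^\lambda\,\mathbb P(E)}\le\sqrt{Re^\lambda v\,\mathbb P(E)}.$$
This rearranges to the stated tail bound.

Finally, let $U$ be the harmonic potential with $U_a=1$ and $U_b=0$. Since $\langle U,W\rangle-W_a$ is $\mathcal G$-measurable,
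$$\mathbb EV\le\operatorname{Var}\langle U,W\rangle=\sum_{e=\{i,j\}}p_eq_e(U_i-U_j)^2=\frac1R.\qquad\square$$

### A.3 Step 3: from information to power

Put $\Phi(t)=\ln\sum_kc_ke^{tk}$. By (1), $\Phi'(g)=\bar W_a$ and $\Phi''(g)=V$.

**Lemma A.3.** *For $t\ge0$, $\Phi''(g-t)\ge e^{-t}V$.*

*Proof.* Call a polynomial *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. Stability is preserved by differentiation and by setting a variable to a real number (Wagner, 2011, Lemma 2.4).

The polynomial $\prod_{e=\{i,j\}}(x_i+x_j)$ is stable. For each $i\ne a,b$, differentiate it $W_i$ times in $x_i$ and set $x_i=0$. Then set $x_b=1$. The result is a positive multiple of $\sum_kc_kx_a^k$, which consequently has only real, nonpositive roots.

Thus $\Phi(t)$ is a constant plus terms $\ln(e^t+z)$ with $z\ge0$. Each term has third derivative bounded in size by its second. Hence $|\Phi'''|\le\Phi''$, and integration proves the claim. □

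*Proof of Theorem 3.3.* At $g=0$, $\mathsf p$ is an exact conditional p-value. It decreases with $W_a$, and the law (1) increases stochastically with $g$. This proves validity.

For $g>0$, put $u=\min(g,1)$. Markov's inequality, convexity and Lemma A.3 give
$$\begin{aligned}\ln\mathsf p&\le\Phi(u)-\Phi(0)-uW_a\\&\le\Phi(g)-\Phi(g-u)-uW_a\\&\le u(\bar W_a-W_a)-V(e^{-u}+u-1)\\&\le u(\bar W_a-W_a)-u^2V/3.\end{aligned}$$
Let $v=72L/(\varepsilon u^2)\ge1$. Theorem 3.2 gives $\mathbb P(V\le v)\le4Re^\lambda v\le\varepsilon/2$.

On $\{V>v\}$, conditional Chebyshev bounds the probability of $\bar W_a-W_a>uV/6$ by $36/(u^2V)\le\varepsilon/2$. Outside these two events, $\ln\mathsf p\le-u^2V/6\le-L$. □

## B The Lower Bound

Throughout this appendix,
$$\gamma=e^{-10m},\qquad c=\gamma^{10},\qquad h=\lceil8/\gamma^2\rceil\le9/\gamma^2.$$
The numerical comparisons below follow from $m\gamma^2<10^{-8}$.

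### B.1 Step 1: a drift that leaves the votes unchanged

Fix $0<s\le1/10$. A *unit* consists of a left, middle and right model. Up to a common shift, their scores are
$$-\xi s/2,\qquad\ln t,\qquad\xi s/2,$$
where $\xi\in\{-1,1\}$. The middle model meets each of the others $m$ times. Let $P_{\xi,t}$ be the law of these $2m$ votes.

**Lemma B.1.** *There are laws $\Pi_+,\Pi_-$ for $(\xi,t)\in\{-1,1\}\times[1,1.1]$ that induce the same vote law and satisfy $\mathbb E_{\Pi_\pm}\xi=\pm\gamma$.*

*Proof.* A record in which the middle model wins $k_1$ left votes and $k_2$ right votes has probability
$$\frac{t^{k_1+k_2}e^{\xi s(k_1-k_2)/2}}{D(t)},\qquad D(t)=(t+e^{s/2})^m(t+e^{-s/2})^m.$$
Take nodes $t_n=1+n/(20m)$ for $0\le n\le2m$. The Lagrange weights $\alpha_n=\prod_{k\ne n}t_k/(t_k-t_n)$ satisfy $\sum_n\alpha_nt_n^k=\mathbf 1\{k=0\}$ for $0\le k\le2m$.

Put $w_n=\alpha_nD(t_n)$. For either sign $\xi$, the signed mixture $\sum_nw_nP_{\xi,t_n}$ is the point mass at the record in which the middle model always loses. Therefore
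$$\sum_nw_n=1,\qquad\sum_nw_n(P_{1,t_n}-P_{-1,t_n})=0.\tag{6}$$
Moreover,
$$N:=\sum_n|w_n|\le2.2^{2m}\sum_n\frac{(22m)^{2m}}{n!\,(2m-n)!}=2.2^{2m}\frac{(44m)^{2m}}{(2m)!}\le(48.4e)^{2m}\le e^{10m}.$$

Draw $n$ with probability $|w_n|/N$ and set $t=t_n$. Consider the two rules $\xi=\operatorname{sign}w_n$ and $\xi=-\operatorname{sign}w_n$. By (6), they induce the same vote law and give $\xi$ means $1/N$ and $-1/N$. Since $\gamma\le1/N$, mixtures of these rules give $\Pi_\pm$. □

### B.2 Step 2: forgetting the initial score

Fix an integer $j\ge1$ and put $\ell=hj$. Generate $\ell$ consecutive units from an integer starting level $X_0$. Draw $(\xi_i,t_i)$ from $\Pi_-$ if $X_{i-1}\ge1$, and from $\Pi_+$ otherwise. Set $X_i=X_{i-1}+\xi_i$. This rule does not use the votes, so it defines a prior on scores.

**Lemma B.2.** *Copies started at $X_0=2j$ and $X'_0=0$ can be coupled so that all their unit votes agree and*
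$$\mathbb P(X_\ell\ne X'_\ell)\le j\,e^{-\gamma^4\ell/128}.$$

*Proof.* At each step, draw one vote record from the common law in Lemma B.1. Draw each copy's $(\xi_i,t_i)$ from its conditional law given that record, using the same draw if the levels agree. Each copy then has the correct joint law of scores and votes.

The difference $X_i-X'_i$ is even, changes by at most two, and stays at zero once it arrives there. It is therefore nonnegative, and
$$\mathbb P(X_\ell\ne X'_\ell)\le\tfrac12(\mathbb EX_\ell-\mathbb EX'_\ell).\tag{7}$$

The right side depends only on the marginal laws of the levels. We bound it using a second coupling, which ignores votes and generates both steps monotonically from one uniform variable. In this coupling the difference never increases. It falls by two with probability $\gamma$ whenever $X'_i\le0<X_i$.

Let $\tau$ be the meeting time, and put
$$U_i=(X'_i)_++(1-X_i)_++\frac2\gamma(X_i-X'_i)\ge0.$$
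Before $\tau$ there are three cases.

- If $X'_i\ge1$, only the first term changes, with mean change $-\gamma$.
- If $X_i\le0$, only the second term changes, with mean change $-\gamma$.
- Otherwise, the first two terms are zero and gain at most two in total. The third has mean change $-4$.

Thus $U_{i\wedge\tau}+\gamma(i\wedge\tau)$ is a supermartingale with increments at most $4/\gamma$ in size. It starts at $4j/\gamma\le\gamma\ell/2$. On $\{\tau>\ell\}$, it has risen by at least $\gamma\ell/2$ at time $\ell$.

Azuma's inequality gives $\mathbb P(\tau>\ell)\le e^{-\gamma^4\ell/128}$. Substitute $\mathbb EX_\ell-\mathbb EX'_\ell\le2j\,\mathbb P(\tau>\ell)$ into (7). □

### B.3 Step 3: one chain

Set $s=g/(2j)$, and suppose that
$$hg\le B/4,\qquad3ms^2\le\gamma^4/256.\tag{8}$$
In particular, $s\le1/10$. Form the chain
$$a,\ x_0,\ y_1,\ x_1,\ \dots,\ y_\ell,\ x_\ell,\ z_1,\ \dots,\ z_\ell,\ b.$$
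Its first and last pairs receive $m\lceil e^{B/2}\rceil$ votes each. Every other consecutive pair receives $m$ votes. Assign scores
$$\theta_a=sX_0,\qquad\theta_b=0,\qquad\theta_{x_i}=-B/2+sX_i,$$
$$\theta_{y_i}=\tfrac12(\theta_{x_{i-1}}+\theta_{x_i})+\ln t_i,\qquad\theta_{z_i}=-B/2+sX_\ell(1-i/\ell).$$
Starting at $2j$ gives gap $g$, and starting at zero gives a tie. Let $P$ and $Q$ be the respective laws of the chain's votes, averaged over its random scores.

**Lemma B.3.** *Under either prior, the scores have range at most $B$, all internal scores are negative, and the chain has resistance at most $23\ell$. Moreover,*
$$\chi^2(P\|Q)\le mhg^2e^{-\gamma^4\ell/256}.$$

*Proof.* We have $s|X_i|\le s(2j+\ell)\le hg\le B/4$. All internal scores therefore lie in $[-3B/4,-B/4+0.1]$, while $0\le\theta_a\le B/4$.

Each end pair has gap of size $B/2$ and total resistance at most four. The other $3\ell$ pairs have gaps at most $0.2$ in size and resistance at most five each. The total is at most $15\ell+8\le23\ell$.

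The end pairs have the same vote law under both priors. Couple the unit votes by Lemma B.2. It remains to compare the $m\ell$ votes between $x_\ell$ and $z_\ell$, whose log-odds are $sX_\ell/\ell$ and $sX'_\ell/\ell$.

These log-odds agree if the levels have met. Otherwise they differ by at most $3s$, so each vote has divergence $(p-p')^2/(p'(1-p'))\le5(3s/4)^2\le3s^2$. Joint convexity of $\chi^2$ gives
$$\chi^2(P\|Q)\le je^{-\gamma^4\ell/128}\big((1+3s^2)^{m\ell}-1\big)\le3mj\ell s^2\,e^{3m\ell s^2-\gamma^4\ell/128}.$$
Apply (8) and $j\ell s^2=hg^2/4$. □

### B.4 Step 4: assembly

*Proof of Theorem 3.4.* We construct a prior on score vectors with the stated properties and another on ties in $\Theta_B$. Their vote laws $\bar P,\bar Q$ will satisfy
$$1+\chi^2(\bar P\|\bar Q)\le e^{L/2}.\tag{9}$$
A valid certificate has $\bar Q(\text{pass})\le\delta$. Cauchy–Schwarz and (9) then give $\bar P(\text{pass})\le\delta^{1/4}<1/2$, which proves the theorem.

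Put $x=\sqrt{KR_0}$. Any model left unused below has score $-B/2$ and meets only $b$, exactly $m$ times. Such models affect neither $R$ nor (9).

*Case $x<20h$.* Give $a,b$ exactly $n=m\lceil5/R_0\rceil\le6m/R_0$ direct votes. Set $\theta_b=0$, with $\theta_a=g$ or $0$. Condition (2) gives $g\le1/2$, so each vote has resistance at most five and $R\le R_0$. Each vote has divergence $\tanh^2(g/2)\le g^2/4$. Hence (9) follows from
$$ng^2/4\le\tfrac32mcL\,e^{20ch}\le L/2.$$

*Case $x\ge20h$.* Take $j=\lfloor x/(20h)\rfloor$, so that $x/40\le\ell\le x/20$. Condition (2) gives
$$hg\le9\gamma^3B,\qquad s^2\le800h^2c\le64800\gamma^6.$$
These bounds imply (8).

Join $a$ to $b$ by $M=\lceil23\ell/R_0\rceil\le24\ell/R_0$ internally disjoint chains, with independently drawn scores. Each chain has $3\ell+1\le4\ell$ internal models. The construction uses at most
$$2+96\ell^2/R_0\le2+0.24K\le K$$
models, since $K\ge x^2\ge400$. Lemma B.3 gives $R\le23\ell/M\le R_0$ throughout the support.

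Using (2) and $cx\le40c\ell\le\gamma^4\ell/512$, we obtain
$$M\chi^2(P\|Q)\le24mhcL\,\ell e^{-\gamma^4\ell/512}\le24\cdot9\cdot512\,m\gamma^4L\le L/2.$$
Independence of the chains gives (9). □

## C The Boundary and Its Variants

### C.1 Proof of Theorem 3.5

*Upper bound.* Suppose $\theta\in\Theta_B$ and $S\ge A(L+KB^2/H^2)$, where $A=7000$. Since $g\le B$, we have $\lambda\le\sqrt{KR}\le H/\sqrt{2A}\le H/2$.

Also, $\min(g,1)\ge g/B$, $B\le H$ and $L+K\ge Le^{H-1}$. Therefore
$$\frac{\min(g,1)^2}{Re^\lambda}\ge\frac{2S}{B^2}e^{-H/2}\ge2AL\,\frac{e^{H/2-1}}{H^2}\ge\frac{AeL}8\ge2304L.$$
Theorem 3.3 applies with $\varepsilon=1/2$.

*Lower bound.* Theorem 3.4 gives $\beta^\star_m\ge g^2/(2R_0)$ for every admissible pair $(g,R_0)$. Taking $R_0=1/(KL)$ and $g^2=c/K$ gives $\beta^\star_m\ge cL/2$.

If $H^2\le c^2K$, also take $R_0=H^2/(c^2K)$ and $g^2=cB^2$. Condition (2) holds because $B\le H$ and $e^H\ge K/L$. This gives $\beta^\star_m\ge c^3KB^2/(2H^2)$.

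Otherwise, $c^2K<H^2\le9\sqrt K$. Then $KB^2/H^2\le K\le81c^{-4}L$, and the first bound suffices. Since $c=e^{-100m}$, both cases have the stated form. □

### C.2 Proof of Proposition 3.6

We use harmonic numbers to reduce the bias of a logarithm, a device familiar from entropy estimation (Grassberger, 2003). Write $\mathsf H_w=\sum_{k=1}^w1/k$. For $w\sim\operatorname{Bin}(n,p)$ and $q=1-p$,
$$\mathbb E\mathsf H_w=\int_0^1\frac{1-(q+py)^n}{1-y}\,dy=\sum_{k=1}^n\frac{1-q^k}k.$$
Thus $\mathsf H_w-\mathsf H_{n-w}$ has mean $\sum_{k\le n}(p^k-q^k)/k$, a truncation of the series for $\ln(p/q)$. On $\Theta_1$ we have $p,q\in[1/4,3/4]$, so the bias is at most $3(3/4)^n$.

Let $T$ be this statistic with $w$ clipped to $[\lfloor n/8\rfloor,n-\lfloor n/8\rfloor]$. One vote changes $T$ by at most $16/n$. By Hoeffding's inequality, its bias is at most
$$b_n=3(3/4)^n+2ne^{-n/32}.$$

Let $f$ now be the unit current from $a$ to $b$ when each pair has conductance equal to its vote count $n_{ij}$. Its energy $\rho=\sum f_{ij}^2/n_{ij}$ is at most $R/4$. Define $\hat g=\sum f_{ij}T_{ij}$. Since $\sum f_{ij}(\theta_i-\theta_j)=g$, Cauchy–Schwarz gives
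$$|\mathbb E\hat g-g|\le\sqrt{\rho\sum n_{ij}b_{n_{ij}}^2}\le\sqrt\rho$$
when $m\ge C\ln K$.

The bounded-differences inequality bounds each tail of $\hat g-\mathbb E\hat g$ at distance $t$ by $e^{-t^2/(128\rho)}$. Passing when $\hat g\ge13\sqrt{\rho L}$ is therefore valid on $\Theta_1$. This test has power at least $1-\delta$ when $g\ge26\sqrt{\rho L}$, which follows from $S\ge85L$. □

### C.3 Proof of Proposition 3.7

Join $a$ to $b$ by $M=(K-2)/2$ chains of three links, carrying $(n_1,n_2,n_3)=(1,1,2)$ votes. Give $a,b$ score zero and all other models score $-1$.

On one chain, let $w_i$ count the wins in the direction from $a$ to $b$ on link $i$, and let $p_i=1-q_i$ be their probability. Then $\varpi:=p_1p_2p_3=q_1q_2q_3$ and $q_3>p_3$.

Let $\varphi(t)$ be the supremum of the chain's log-likelihood over link log-odds with $\eta_1+\eta_2+\eta_3=t$. This function is concave. It is constant if one link is won entirely forwards and another entirely backwards.

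The remaining outcomes are $(1,1,1)$, $(1,1,2)$ and their reversals. For these, the objective is coercive on the constraint plane and has negative definite Hessian. Hence $\varphi$ is differentiable, and $\varphi'(t)$ is the common value of $w_i-n_i\sigma(\eta_i)$ at the maximiser.

At $t=0$ the constraint is $\prod_i\sigma(\eta_i)=\prod_i\sigma(-\eta_i)$. Substitution gives $\varphi'(0)=J$ for $(1,1,1)$ and $\varphi'(0)=1-J$ for $(1,1,2)$, where $J\in(0,1)$ solves
$$(1-J)^3=J^2(1+J).$$
In particular, $J>1/3$. Reversing an outcome changes the derivative's sign, so
$$\mathbb E\varphi'(0)=\varpi\big[2J(q_3-p_3)+(1-J)(p_3-q_3)\big]=\varpi(q_3-p_3)(3J-1)>0.$$

There is therefore a fixed $t_0>0$ with $d:=\mathbb E[\varphi(t_0)-\varphi(0)]>0$. By the law of large numbers, the sum of the $M$ chain profiles is larger at $t_0$ than at zero by at least $dM/2$, with probability tending to one. On that event, concavity places its maximum over $t\le0$ at zero. Hence $\Lambda\ge dM/2$. □
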